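# A Spectral Algorithm for Latent Tree Models with One Witness per Hidden Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantee of Parikh, Song and Xing (2011) for spectral learning of latent tree models requires every pairwise marginal of the observed variables to have full hidden rank, and it is exponential in the depth of the tree. We replace this requirement by a one-sided condition. The topology is given, the hidden variables have a common number of states, and each hidden variable has one designated observed *witness*, anywhere in the tree, whose conditional probability matrix has smallest singular value at least $\gamma$. Other tables may be singular. If every hidden state has probability at least $\mu$, we learn the observed distribution to $\ell_1$ error $\epsilon$ with time and samples polynomial in the numbers of variables and states and in $1/\gamma$, $1/\mu$ and $1/\epsilon$, for any depth and degree. Without a bound on $\mu$, the cost is polynomial at bounded depth and quasi-polynomial in general. No method that uses only marginals of a fixed order can learn this class. The price is a polynomial of high degree: in the first result the dependence on accuracy is $\epsilon^{-6}$ up to logarithms, rather than $\epsilon^{-2}$.

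## 1 Introduction

A latent tree model explains the dependence among observed variables through hidden variables arranged in a tree. Inference is easy once the parameters are known, but learning is not. Even on a known tree with a constant number of states, the model can encode noisy parity (Mossel & Roch, 2006). Efficient algorithms therefore rely on some non-degeneracy assumption, and it is natural to ask how little is enough.

Hsu et al. (2009) learned hidden Markov models whose transition and emission matrices both have full rank. Parikh et al. (2011) extended their approach to arbitrary trees, using marginals of triples. For $n$ observed variables, $k$ hidden states, maximum degree $d_{\max}$ and depth $\ell$, their Theorem 1 states that

$$O\!\left(\frac{(d_{\max}k)^{2\ell+1}}{\alpha\beta\epsilon^2}\log\frac n\delta\right),\qquad \alpha=\min_{a\ne b}\sigma_k(\mathbb P[X_a,X_b])^4, \tag{1}$$

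samples give $\ell_1$ error $\epsilon$. Here $a,b$ range over the observed variables, and $\beta$ is the least squared $k$th singular value of an emission matrix. A single singular table between two hidden variables makes $\alpha=0$.

Later methods of moments also use rank conditions on several sides of each hidden variable. Tensor decompositions use three full-rank views (Anandkumar et al., 2012; Huang et al., 2014), and sketching uses informative features on both sides of every edge (Tang et al., 2022). Rank conditions can be avoided for two-state models (Cryan et al., 2001; Choo et al., 2022). They can also be avoided for stars, at a cost exponential in the number of hidden states (Feldman et al., 2008; Chen & Moitra, 2019). One-sided *observability* has been studied for controlled chains, where Jin et al. (2020) obtain polynomial sample complexity without an efficient algorithm, and Golowich et al. (2022) obtain quasi-polynomial time.

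In this paper we show that one designated full-rank view of each hidden variable suffices on any given tree. The cost is polynomial in all parameters, including the number of hidden states, provided that hidden states have at least inverse polynomial probability. Without that proviso the cost is at most quasi-polynomial. To our knowledge, no earlier polynomial-time algorithm covers branching trees under such a one-sided condition.

We first regroup the leaves into nested clusters, so that the message leaving a cluster can be measured at two leaves outside it. We then compute messages by regularized least squares over whole clusters, linearizing the product wherever two estimated messages meet. When these problems have large residuals, a singular value decomposition turns the residuals into new test functions.

Several ingredients have precedents. Growing a set of tests from failures goes back to Angluin (1987), and Kakade et al. (2023) used it for sequence distributions with conditional queries. The closest method is that of Golowich et al. (2025), who learn sequence models from logit queries. We borrow from them the ideas of solving for all earlier coefficients together and of bounding the number of added tests by an elliptical potential. Clusters with two boundary nodes come from tree contraction (Miller & Reif, 1985), and the linearization is a Gauss–Newton step. Our mixing of real and simulated observations resembles the performance difference argument of Kakade & Langford (2002).

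## 2 Tensor Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_k$ for the $k$th largest singular value. Standard basis vectors are $e_y$, and $\otimes$ is the Kronecker product. A third order tensor $T$ is stored as its mode-1 unfolding, so its contraction with vectors $b,c$ in the other two modes is $T(b\otimes c)$.

We use one concentration bound, which follows from the second moment and McDiarmid's inequality. With probability at least $1-\delta$, the average of $N_0$ i.i.d. vectors of norm at most $b$ is within

$$b\,\bigl(1+\sqrt{2\log(1/\delta)}\bigr)/\sqrt{N_0} \tag{2}$$

of its mean.

## 3 Latent Tree Models with Witnesses

Consider a distribution that is Markov with respect to a tree. The leaves $X_1,\dots,X_n$ are observed and take values in $[m]$. The other nodes are hidden, and each has $k\le m$ states of positive probability. Every hidden node has at least three neighbors, since nodes of degree two can be summed out. We root the tree at a hidden node and let $\ell$ be the largest number of hidden nodes on a path from the root to a leaf.

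Let $P$ be the law of the leaves, and let $O_{uv}=\mathbb P[X_u\mid X_v]$ denote a column-stochastic conditional probability matrix.

**Condition 1 (witnesses).** Each hidden node $v$ has a designated leaf $a(v)$ with $\sigma_k(O_{a(v)v})\ge\gamma>0$.

A witness may be far from its hidden node, and many hidden nodes may share one. For example, Condition 1 holds whenever each hidden node has one well-conditioned observed child, whatever the other tables are.

Condition 1 is implied by the hypothesis $\alpha>0$ of (1), for *every* choice of witnesses. Given $v$ and a leaf $a$, choose a leaf $b$ such that $v$ lies between $a$ and $b$. Then $\mathbb P[X_a,X_b]=O_{av}\mathbb P[X_v,X_b]$, and the last factor has norm at most one. Hence $\sigma_k(O_{av})\ge\alpha^{1/4}$. Also, deleting the contribution of a state $h$ of $v$ leaves a matrix of rank below $k$ and changes $\mathbb P[X_a,X_b]$ by at most $\mathbb P[X_v=h]$ in norm. So every hidden state has probability at least $\alpha^{1/4}$.

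Witnesses are inherited along paths. If a hidden node $u$ lies between $v$ and $a=a(v)$, then $O_{av}=O_{au}O_{uv}$ and $\|O_{uv}\|\le\sqrt k$. Therefore

$$\sigma_k(O_{au})\ge\gamma/\sqrt k. \tag{3}$$

## 4 Cluster Representation

A *cluster tree* consists of an ordering of the leaves and a binary tree of intervals, called clusters. Its root is $[n]$ and its leaves are the singletons. Every other cluster is called *internal* and is the disjoint union of its two children. The root counts as internal.

The Strahler number $\mathrm{st}(A)$ is $0$ for a singleton. For an internal cluster it is the larger of its children's numbers, plus one if they are equal.

Each internal cluster $A$ will have a variable $Y_A\in[D]$, where $D=m^2$, that encodes at most two leaves outside $A$. At the root, $Y_{[n]}\equiv1$. For a function $f$ of $X_A$, define

$$\Pi_Af=\mathbb E_P[f(X_A)\,e_{Y_A}],\qquad \|f\|_A=\|\Pi_Af\|.$$

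**Lemma 1.** *Under Condition 1, a cluster tree and variables $Y_A$ with the following properties can be computed in polynomial time from the topology and the witnesses.*

*(i) For each internal $A$ there are vectors $L_A(z)$, indexed by the values $z$ of $X_{A^c}$, such that for all $f$,*

$$\mathbb E_P[f(X_A)\mathbf 1\{X_{A^c}=z\}]=L_A(z)^\top\Pi_Af,\qquad \sum_z\|L_A(z)\|\le\Gamma:=k^3/\gamma^2 .$$

*(ii) Suppose every hidden state has probability at least $\mu$. If $A$ has internal children $B,C$, then for all functions $f$ of $X_B$ and $g$ of $X_C$,*

$$\|fg\|_A\le\kappa\|f\|_B\|g\|_C,\qquad \kappa:=k^3/(\gamma^3\mu).$$

*(iii) $\mathrm{st}([n])\le s:=\min\{\ell,\log_2n\}$.*

The proof is in Appendix A.1. Part (i) says that $\Pi_Af$ determines how $f$ interacts with the rest of the tree. The vectors $L_A$ are used only in the analysis. For internal $E\subseteq A$, a function $f$ of $X_E$ and a function $g$ of $X_{A\setminus E}$, part (i) gives

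$$\|fg\|_A\le\|f\|_E\sum_z|g(z)|\,\|L_E(z)\|. \tag{4}$$

Thus an error made at $E$ pays the factor $\Gamma$ only once, however far $E$ is from $A$.

## 5 Spectral Algorithm

The algorithm has two variants, (a) and (b), which differ only in their tolerances $\eta_A$. For $0<\epsilon<1$, put

$$R=\frac{64nD}{\epsilon},\qquad \theta=\frac{\epsilon}{8n},\qquad \zeta=\frac{\epsilon}{16n^2m},\qquad \omega=\frac{9nRJ\Gamma^2}{\zeta},$$

$$\text{(a)}\ \ \eta_A=\frac{\zeta}{9n^2\Gamma^2\kappa},\qquad \text{(b)}\ \ \eta_A=\omega^{\mathrm{st}(A)-\mathrm{st}([n])-1},\qquad \lambda=\frac{\eta_{\min}}{4nJR^2\Gamma}. \tag{5}$$

Here $\eta_{\min}$ is the least tolerance of an internal cluster, and $J$ is the least positive integer such that

$$2^J>(1+J/\lambda^2)^D. \tag{6}$$

Such a $J$ exists because $1/\lambda$ grows only polynomially in $J$. In both variants, $\eta_E\le\eta_A\le\zeta/(9\Gamma)$ whenever $E\subseteq A$.

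### 5.1 Observable Representation

Each internal cluster $A$ keeps a vector $\psi_A$ of fewer than $J$ *tests*, which are functions of $X_A$ with values in $[-1,1]$. This vector is initially empty. For singletons we fix $\psi_i=e_{X_i}$. For internal $A$ with children $B,C$, let

$$H_A=\mathbb E_P[e_{Y_A}\psi_A^\top],\qquad T_A=\mathbb E_P[e_{Y_A}(\psi_B\otimes\psi_C)^\top].$$

The algorithm stores estimates $\widehat H_A$ and $\widehat T_A$. A coefficient vector $w$ represents the message $w^\top\psi_A$, for which $\Pi_A(w^\top\psi_A)=H_Aw$. We assume nothing about the singular values of $H_A$.

### 5.2 Linearized Message Passing

**A pass.** The input is a vector $c_i\in\mathbb R^m$ for each leaf. Singletons count as *accepted*. Working upward, we examine each internal cluster $A$ whose children are both accepted. For every internal $E\subseteq A$, with children $B,C$, define

$$r_E(w)=\widehat H_Ew_E-\widehat T_E\,(w_B\otimes c_C+c_B\otimes w_C-c_B\otimes c_C), \tag{7}$$

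where $w_i=c_i$ is fixed at singletons. Let $\hat w$ minimize the norm of the affine map

$$F_A(w)=\bigl(r_E(w)/\eta_E,\ w_E/R\bigr)_{E\subseteq A\text{ internal}}.$$

This is a ridge regression. If $\|F_A(\hat w)\|\le1$, we accept $A$ and set $c_A=\hat w_A$. Otherwise we *reject* $A$. The coefficients of all descendants are solved for again at each step, while their linearization points $c_E$ stay fixed.

If the root is accepted, the pass returns $e_1^\top\widehat H_{[n]}c_{[n]}$. Otherwise the pass *fails*. In that case let $G$ be the first rejected cluster in a fixed order, and write

$$(u_E,v_E)_{E\subseteq G}=F_G(\hat w)/\|F_G(\hat w)\|.$$

By the normal equations, this unit vector is orthogonal to the range of the linear part of $F_G$. Hence

$$\sum_{E\subseteq G\text{ internal}}\left(\frac{u_E^\top r_E(w)}{\eta_E}+\frac{v_E^\top w_E}{R}\right)>1\qquad\text{for every }w. \tag{8}$$

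**The estimated distribution.** We define a distribution $Q$ one leaf at a time. Given $x_{<t}$ and $j\in[m]$, *pass $(t,j)$* has inputs

$$c_i=\frac{e_{x_i}}{Q(x_i\mid x_{<i})}\ \ (i<t),\qquad c_t=e_j,\qquad c_i=(1,\dots,1)^\top\ \ (i>t). \tag{9}$$

Its return value $o_j$ estimates $P(x_{<t},j)/Q(x_{<t})$. Passes are run in lexicographic order.

If no pass at a position up to $t$ has failed, we normalize the positive part of $(o_1,\dots,o_m)$, using the uniform distribution if that part vanishes. We then mix in the uniform distribution with weight $\theta$ to obtain $Q(\cdot\mid x_{<t})$. From the first failure onward, the conditionals are uniform. Every conditional probability is at least $\theta/m$, so $\|c_i\|\le R$ in (9).

### 5.3 Learning the Tests

Consider a run that generates $x\sim Q$, and its first failing pass. For an internal cluster $B\subseteq G$ with parent $E$ and sibling $C$, put

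$$\xi_B=\bigl(u_B,\ v_B,\ u_E\otimes c_C/R\bigr).$$

The last block is zero when $B=G$, and is omitted for the root. Put $\xi_B=0$ if $B\not\subseteq G$ or if no pass fails. In all cases $\|\xi_B\|\le1$.

Given values $z$ for the leaves in $B$, a *forced run* generates $x$ as $Q$ does, except that it sets $x_i=z_i$ for $i\in B$. The passes still use the inputs (9). The run outputs $\xi_B$, with one exception: it outputs zero if the first failing pass $(t,j)$ has $t\in B$ and $z_t\ne j$. Let $\Xi_B(z)$ be the expected output, and define

$$K_B=\mathbb E_P[e_{Y_B}\,\Xi_B(X_B)^\top],\qquad \Sigma_B=\widehat H_B\widehat H_B^\top+\lambda^2I.$$

New tests have the form $y^\top\Xi_B$ for a unit vector $y$. One forced run gives an unbiased estimate, in $[-1,1]$, of such a test at any point. This run uses only the matrices stored in the round that created the test. It evaluates no other tests and needs no access to $P$.

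**Algorithm 1: Spectral learning with witnesses**

*In:* topology, witnesses, $k,\gamma,\epsilon,\delta$, the bound $\mu$ for variant (a), and i.i.d. samples from $P$.

*Out:* a distribution $Q$.

1. Build the cluster tree. Set $N_0=\lceil (J/\lambda)^2(1+\sqrt{2\log(2n^2J/\delta)})^2\rceil$.
2. From $N_0$ fresh samples, compute the empirical averages $\widehat T_A$, evaluating tests by independent forced runs. Together with the matrices $\widehat H_A$, these define $Q$.
3. From $N_0$ further samples, compute the empirical averages $\widehat K_A$, using one forced run of $Q$ per sample and cluster.
4. If $\|\Sigma_A^{-1/2}\widehat K_A\|\le1$ for every internal $A$, return $Q$.
5. Otherwise choose a violating $A$ and a top right singular vector $y$ of $\Sigma_A^{-1/2}\widehat K_A$. Append the test $y^\top\Xi_A$ to $\psi_A$ and the column $\widehat K_Ay$ to $\widehat H_A$. Go to step 2.

### 5.4 Sample Complexity

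We count time in real arithmetic operations, with the usual polynomial cost for a singular value decomposition. The notation $\tilde O$ hides powers of $\log(nm/(\gamma\mu\epsilon))$.

**Theorem 1.** *Suppose the topology, $\gamma$, and witnesses satisfying Condition 1 are given, and let $0<\epsilon,\delta<1$. With probability at least $1-\delta$, Algorithm 1 returns a probability distribution $Q$ such that*

$$\sum_{x_1,\dots,x_n}\bigl|Q(x_1,\dots,x_n)-P(x_1,\dots,x_n)\bigr|\le\epsilon,$$

*using at most $N$ samples, in each of the following cases.*

*(a) If every hidden state has probability at least a given $\mu>0$, variant (a) has*

$$N=\tilde O\!\left(\frac{n^{15}m^{20}k^{24}}{\gamma^{18}\mu^2\epsilon^6}\right)\log\frac2\delta .$$

*(b) With no lower bound on the probabilities of hidden states, variant (b) has*

$$N=\left(\frac{nm}{\gamma\epsilon}\right)^{O(s)}\log\frac2\delta,\qquad s=\min\{\ell,\log_2n\}.$$

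*In both cases the running time is polynomial in $N$. The distribution $Q$ can be evaluated and sampled in time polynomial in $n$, $m$, $\log(1/(\gamma\epsilon))$ and, in case (a), $\log(1/\mu)$.*

The proof is in the appendix. Neither bound involves $\alpha$ or the maximum degree, and bound (a) does not involve the depth. Under the hypothesis of (1), we may choose arbitrary witnesses and take $\gamma=\mu=\alpha^{1/4}$. Part (a) is then polynomial in $n,m,1/\alpha,1/\epsilon$ on every tree. Both parts continue to apply when $\alpha=0$, as long as their own hypotheses hold.

## 6 Discussion

The tests found by Algorithm 1 may depend on many leaves. Some use of high-order information is unavoidable, so Theorem 1 cannot be obtained by a sharper analysis of an algorithm based on triples.

**Proposition 2.** *For every $r\ge2$ there are two models on the same star, with the same witness and with $k=m=2^r$, $\gamma=1/2$ and $\mu=1/k$, that agree on all marginals of at most $r$ leaves but are at $\ell_1$ distance $1/2$.*

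*Proof.* Let the hidden variable $Z$ be uniform on $\{\pm1\}^r$. Set $X_i=Z_i$ for $i\le r$, leaving the other symbols unused, and let $X_{r+1}$ be the coordinatewise product of $Z$ with independent noise $W$. With probability $1/2$, $W$ is the all-ones vector. Otherwise it is uniform on the cube in the first model, and uniform on $\{w:\prod_iw_i=1\}$ in the second.

The matrix $\mathbb P[X_{r+1}\mid Z]$ is symmetric, with eigenvalues $\mathbb E\prod_{i\in S}W_i\in\{1/2,1\}$ for $S\subseteq[r]$. So $X_{r+1}$ is a witness with $\gamma=1/2$. The two noise laws agree on any $r-1$ coordinates, so omitting any one leaf makes the models agree. The full observation is in bijection with $(Z,W)$, and the noise laws are at $\ell_1$ distance $1/2$. ∎

The theorem has several limitations. Its exponents have not been optimized, and for a fixed model with $\alpha>0$, bound (1) is smaller as $\epsilon\to0$. The witnesses must be designated in advance. The output supports evaluation and sampling, but need not itself be a latent tree model. We make no claim about practical performance.

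The parameter $\mu$ enters at one point: the errors of two sibling messages may concentrate on the same rare state, so that their product is no longer of second order. Variant (b) absorbs this by losing a polynomial factor at each Strahler level.

## 7 Conclusion

On a given tree, one designated well-conditioned witness per hidden variable is enough to learn the observed distribution. The cost is polynomial when no hidden state is very rare, and at most quasi-polynomial otherwise. It remains open whether a polynomial bound holds on all trees with arbitrarily rare states, whether the witnesses can be found from data, and whether the rate $\epsilon^{-2}$ can be attained efficiently in this generality.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

**Construction.** The *branch* of a node is the set of leaves in its subtree. Along with $Y_A$, we give each internal cluster a separator $Z_A$ consisting of at most two hidden variables.

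The construction is recursive. It processes a node $c$ with parent $p$, given a leaf $b$ outside the branch of $c$ such that $\sigma_k(O_{bp})\ge\gamma/\sqrt k$. The branch of $c$ becomes a cluster with $Z=X_p$ and $Y=X_b$. At the root, $p$ and $b$ are omitted throughout. If $c$ is a leaf, we stop. Otherwise let $a=a(c)$.

* **The leaf $a$ is outside the branch of $c$.** Call the branches of the children of $c$ the *side branches*. Process them recursively with $a$ in the role of $b$, and merge them from left to right. Each intermediate union gets $Z=X_c$ and $Y=X_a$.

* **The leaf $a$ is inside the branch of $c$.** Let $c=v_1,v_2,\dots$ be the hidden nodes on the path to $a$. The side branches are the branches of those children of the $v_i$ that are off the path, listed by increasing $i$. Process them recursively with $a$ in the role of $b$, which (3) permits. Merge them from left to right, and finally merge with $\{a\}$. An intermediate union whose last side branch hangs from $v_i$ gets $Z=(X_p,X_{v_i})$ and $Y=(X_b,X_a)$.

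Order the leaves as they appear in the resulting binary tree.

**Part (i).** In every case $Z_A$ separates $A$ from all other leaves. Let $O_A=\mathbb P[Y_A\mid Z_A]$. When the separator has two nodes, the Markov property gives $O_A=O_{bp}\otimes O_{av_i}$, and we use this formula also for columns of probability zero. Since $\gamma\le1$, the matrix $O_A$ always has at most $k^2$ columns, full column rank, and $\|O_A^\dagger\|\le k/\gamma^2$.

Put $\nu(h)=\mathbb E[f\,\mathbf 1\{Z_A=h\}]$. Then $\Pi_Af=O_A\nu$, so we may take

$$L_A(z)=(O_A^\dagger)^\top\bigl(\mathbb P[X_{A^c}=z\mid Z_A=h]\bigr)_h,$$

with zero entries for values $h$ of probability zero. The $\ell_1$ norms of the vectors in parentheses sum over $z$ to at most $k^2$, which proves (i). We also obtain

$$\mathbb E\bigl|\mathbb E[f\mid Z_A]\bigr|=\|\nu\|_1\le(k^2/\gamma^2)\|f\|_A. \tag{10}$$

**Part (ii).** Let $C$ be the right child. Since it is internal, it is a side branch hanging from some hidden node $v$, and $Z_C=X_v$. The function $\bar g(X_v)=\mathbb E[g\mid X_v]$ therefore satisfies $|\bar g|\le\sqrt k\,\|g\|_C/(\gamma\mu)$.

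Both $X_B$ and $Y_A$ lie outside this branch, so $g$ may be replaced by $\bar g$ in $\Pi_A(fg)$. By construction, $v$ either belongs to the separator of $B$ or is separated from $B$ by it. Thus $X_B$ is independent of $(X_v,Y_A)$ given $Z_B$, and $f$ may be replaced by $\mathbb E[f\mid Z_B]$. It follows that

$$\|fg\|_A\le\max|\bar g|\cdot\mathbb E\bigl|\mathbb E[f\mid Z_B]\bigr|,$$

and (10) proves (ii).

**Part (iii).** A cluster with Strahler number $r$ has at least $2^r$ leaves. Merging clusters with numbers at most $r$ from left to right gives a number at most $r+1$. Side branches have smaller height than the branch containing them, so induction on the height also gives $\mathrm{st}([n])\le\ell$. ∎

### A.2 Termination and Estimation Error

**Lemma 2.** *Every internal cluster always has fewer than $J$ tests, and Algorithm 1 stops within $nJ$ rounds. With probability at least $1-\delta$, in every round and for every internal $A$,*

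$$\|\widehat H_A-H_A\|_F\le\lambda,\qquad \|\widehat T_A-T_A\|_F\le\lambda,\qquad \|\widehat K_A-K_A\|_F\le\lambda/J. \tag{11}$$

*Proof.* An appended column $h=\widehat K_Ay$ satisfies $\|h\|\le1$ and $h^\top\Sigma_A^{-1}h>1$. It multiplies $\det\Sigma_A$ by $1+h^\top\Sigma_A^{-1}h>2$. After $J$ additions we would have

$$2^J\le\det(\Sigma_A/\lambda^2)\le(1+J/\lambda^2)^D,$$

contradicting (6). There are $n-1$ internal clusters, which bounds the number of rounds.

Conditional on the past, $\widehat T_A$ and $\widehat K_A$ are averages of i.i.d. unbiased estimates with Frobenius norms at most $J$ and $1$, respectively. Apply (2) and a union bound over at most $2n^2J$ averages to obtain the last two bounds in (11). Each column $\widehat K_Ay$ of $\widehat H_A$ is then within $\lambda/J$ of the corresponding column $K_Ay$ of $H_A$. This gives the first bound. ∎

From now on we assume (11) and fix the matrices and tests of the final round. The expectation $\mathbb E_Q$ is over $x\sim Q$.

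### A.3 Accepted Messages Are Accurate

Fix a pass $(t,j)$. We regard it as defined by (9) for every $x$, even if an earlier pass has failed. The *exact messages* are

$$\varphi_i=c_i^\top\psi_i,\qquad \varphi_A=\prod_{i\in A}\varphi_i .$$

For an accepted cluster, write $g_A=c_A^\top\psi_A$.

For accepted internal $A$, call $w$ *admissible* if $\|r_E(w)\|\le\eta_E$ and $\|w_E\|\le R$ for all internal $E\subseteq A$. Let $\mathcal F_A$ be the set of functions $w_A^\top\psi_A$ obtained from admissible $w$. Then $g_A\in\mathcal F_A$, and the restriction of an admissible family to a descendant is admissible. Set $\mathcal F_i=\{\varphi_i\}$ for singletons, and $\mathcal F_A=\emptyset$ if $A$ is not accepted.

For internal $A$ with children $B,C$, define

$$\Delta_A=\sup_{f\in\mathcal F_A}\|f-\varphi_A\|_A,\qquad \Theta_A=\sup_{f\in\mathcal F_B,\ g\in\mathcal F_C}\|(f-\varphi_B)(g-\varphi_C)\|_A,$$

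where an empty supremum is zero.

For an interval $I$, call a nonnegative function of $x$ *$(I,b)$-bounded* if it depends only on $x_{\le\max I}$ and its conditional mean under $Q$, given any $x_{<\min I}$, is at most $b$. Suppose we multiply $(I_q,b_q)$-bounded functions, where the $I_q$ are disjoint subintervals of $I$. Taking conditional expectations from right to left shows that the product is $(I,\prod_qb_q)$-bounded. We call this the *product rule*. By (9), $\varphi_i(z)$ is $(\{i\},1)$-bounded for each fixed $z$.

**Lemma 3.** *For every internal $A$, the function $\Theta_A$ is $(A,\zeta\eta_A)$-bounded and $\Delta_A$ is $(A,3n\Gamma\eta_A)$-bounded.*

*Proof.* Both quantities are determined by the inputs $c_i$ with $i\in A$, and so depend only on $x_{\le\max A}$. We bound their conditional means by induction up the cluster tree.

*The bound on $\Theta_A$.* If a child is a singleton, then $\Theta_A=0$. Suppose both children are internal.

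In variant (a), Lemma 1(ii) gives $\Theta_A\le\kappa\Delta_B\Delta_C$. By the product rule, its conditional mean is at most $\kappa(3n\Gamma\eta_A)^2=\zeta\eta_A$.

In variant (b), some child has a smaller Strahler number than $A$. Call it $C$, so that $\eta_C\le\eta_A/\omega$. The argument does not depend on whether it is the left or the right child. Functions in $\mathcal F_B$ are bounded by $RJ$ in absolute value, so (4) gives

$$\Theta_A\le\Delta_C\sum_z\bigl(RJ+\varphi_B(z)\bigr)\|L_C(z)\|.$$

By the product rule, its conditional mean is at most $3n\Gamma(\eta_A/\omega)\cdot2RJ\Gamma\le\zeta\eta_A$.

*The bound on $\Delta_A$.* Let $w$ be admissible and put $f_E=w_E^\top\psi_E$. For internal $E\subseteq A$, now with children denoted $B,C$, let

$$\Lambda_E=f_Bg_C+g_Bf_C-g_Bg_C .$$

By (7), (11) and (5),

$$\|f_E-\Lambda_E\|_E\le\eta_E+\lambda R+3\lambda R^2\le2\eta_E .$$

Write $f'=f-\varphi$ and $g'=g-\varphi$ at each cluster. Expanding $\Lambda_E$ gives

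$$f'_E=f'_B\varphi_C+\varphi_Bf'_C+\rho_E,\qquad \rho_E=(f_E-\Lambda_E)+f'_Bg'_C+g'_Bf'_C-g'_Bg'_C .$$

Thus $\|\rho_E\|_E\le2\eta_E+3\Theta_E$. Since $f'_i=0$ at singletons, the recursion unrolls to $f'_A=\sum_E\rho_E\,\varphi_{A\setminus E}$, where the sum is over internal $E\subseteq A$. By (4),

$$\Delta_A\le\sum_E(2\eta_E+3\Theta_E)\sum_z\varphi_{A\setminus E}(z)\,\|L_E(z)\| .$$

For each $E$ and $z$, apply the product rule to $E$ and the singletons in $A\setminus E$. The conditional mean of the right side is at most $n(2+3\zeta)\eta_A\Gamma\le3n\Gamma\eta_A$. ∎

### A.4 Failures Are Rare at Termination

**Lemma 4.** *For the returned $Q$, the probability $p_{\rm fail}$ that some pass fails while generating $x\sim Q$ is at most $\epsilon/6$.*

*Proof.* On a failing run, evaluate all quantities at the first failing pass. For internal $B$, put

$$p_B=\Sigma_B^{-1/2}\Pi_B\varphi_B,$$

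and put $p_B=0$ on runs that do not fail.

*Step 1: the stopping rule controls $p_B$.* Fix values $z$ for the leaves of $B$. A forced run produces the prefix $x_{<t}$ with probability

$$Q(x_{<t})\prod_{i\in B,\ i<t}\frac{\mathbf 1\{x_i=z_i\}}{Q(x_i\mid x_{<i})}.$$

If $t\in B$, multiply this by $\mathbf 1\{z_t=j\}$, as the forced run does to its output. The result is exactly $Q(x_{<t})\varphi_B(z)$, with $\varphi_B$ taken from pass $(t,j)$.

The event that $(t,j)$ is the first failing pass, and the value of $\xi_B$ on this event, depend only on $x_{<t}$. Summing over $t$, $j$ and $x_{<t}$ therefore gives $\Xi_B(z)=\mathbb E_Q[\varphi_B(z)\xi_B]$. Consequently

$$\mathbb E_Q[p_B\xi_B^\top]=\Sigma_B^{-1/2}K_B .$$

This matrix has rank at most $D$. By the stopping rule and (11), its norm is at most $2$. Taking a trace, every fixed matrix $M$ satisfies

$$\bigl|\mathbb E_Q[\xi_B^\top Mp_B]\bigr|\le2D\|M\|. \tag{12}$$

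*Step 2: a comparison point.* For internal $B$, set

$$w_B^*=U_Bp_B,\qquad U_B=\widehat H_B^\top\Sigma_B^{-1/2},\qquad f_B^*=(w_B^*)^\top\psi_B .$$

At singletons keep $w_i^*=c_i$ and $f_i^*=\varphi_i$. We have $\|U_B\|\le1$ and

$$\widehat H_Bw_B^*-\Pi_B\varphi_B=-\lambda^2\Sigma_B^{-1/2}p_B .$$

Hence $\Pi_B(f_B^*-\varphi_B)=V_Bp_B$, where

$$V_B=(H_B-\widehat H_B)U_B-\lambda^2\Sigma_B^{-1/2},\qquad \|V_B\|\le2\lambda .$$

For internal $E\subseteq G$ with children $B,C$, we have the identity

$$f_B^*g_C+g_Bf_C^*-g_Bg_C=\varphi_E+(f_B^*-\varphi_B)g_C+g_B(f_C^*-\varphi_C)-g'_Bg'_C .$$

Substituting it into (7) gives

$$r_E(w^*)=-\lambda^2\Sigma_E^{-1/2}p_E-d_B-d_C+\Pi_E(g'_Bg'_C)-\iota\,(\widehat T_E-T_E)(c_B\otimes c_C). \tag{13}$$

Here $\iota\in\{-1,0,1\}$ is the number of singleton children minus one. The term $d_B$ is zero if $B$ is a singleton, and otherwise

$$d_B=\Pi_E\bigl((f_B^*-\varphi_B)g_C\bigr)+(\widehat T_E-T_E)(w_B^*\otimes c_C).$$

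The term $d_C$ is defined symmetrically.

*Step 3: collecting the linear terms.* For internal $B$, Lemma 1(i) gives

$$u_E^\top\Pi_E\bigl((f_B^*-\varphi_B)g_C\bigr)=(u_E\otimes c_C)^\top\Bigl[\sum_z\bigl(e_{Y_E(z)}\otimes\psi_C(z)\bigr)L_B(z)^\top V_B\Bigr]p_B .$$

The bracketed matrix has norm at most $2\lambda\Gamma J$. The second term of $u_E^\top d_B$ has the same form. Its matrix is a reshaping of $\widehat T_E-T_E$ multiplied by $U_B$, and has norm at most $\lambda$. Thus

$$u_E^\top d_B=(u_E\otimes c_C)^\top W_Bp_B,\qquad \|W_B\|\le3\lambda\Gamma J,$$

where $W_B$ depends on neither $x$ nor the pass.

Now evaluate (8) at $w^*$ and use (13). The terms containing $p_B$ combine to $\xi_B^\top M_Bp_B$, where the fixed matrix $M_B$ stacks the three blocks

$$-\lambda^2\Sigma_B^{-1/2}/\eta_B,\qquad U_B/R,\qquad -RW_B/\eta_E .$$

The last block is omitted for the root. By (5),

$$\|M_B\|\le\frac1R+\frac{4R\lambda\Gamma J}{\eta_{\min}}\le\frac2R .$$

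The last terms of (13) contribute at most $n\lambda R^2/\eta_{\min}\le1/4$ in total. Also $\|g'_Bg'_C\|_E\le\Theta_E$, because all proper descendants of $G$ are accepted. Bounding $\Theta_E$ at the failing pass by its sum over all passes, we obtain on every run

$$\tfrac34\,\mathbf 1\{\text{some pass fails}\}\le\sum_B\xi_B^\top M_Bp_B+\sum_{t,j}\sum_E\Theta_E^{(t,j)}/\eta_E .$$

Take expectations and apply (12) and Lemma 3:

$$\tfrac34\,p_{\rm fail}\le\frac{4nD}{R}+n^2m\zeta=\frac\epsilon8 .\qquad∎$$

### A.5 Proof of Theorem 1

**Accuracy.** Call $x_{<t}$ *good* if no pass at a position up to $t$ fails. In pass $(t,j)$ we have $\mathbb E_P\varphi_{[n]}=P(x_{<t},j)/Q(x_{<t})$. On a good prefix, the return value $o_j$ is within $\Delta_{[n]}+\lambda R$ of this number. Lemma 3 gives

$$\sum_{x_{<t}\text{ good}}\ \sum_j\bigl|Q(x_{<t})\,o_j-P(x_{<t},j)\bigr|\le m\bigl(3n\Gamma\eta_{[n]}+\lambda R\bigr)\le4nm\Gamma\eta_{[n]}\le\frac{\epsilon}{36n}.$$

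Let $q$ be a nonzero nonnegative vector and $\hat q$ any vector. The normalized positive part of $\hat q$ is within total variation distance $\|\hat q-q\|_1/\|q\|_1$ of $q/\|q\|_1$. If the positive part vanishes, this ratio is at least one, so the bound also covers our uniform convention. Mixing with the uniform distribution adds at most $\theta$. Hence

$$\sum_{x_{<t}\text{ good}}P(x_{<t})\,d_{\rm TV}\bigl(Q(\cdot\mid x_{<t}),P(\cdot\mid x_{<t})\bigr)\le\theta+\frac{\epsilon}{36n}.$$

Couple $Q$ and $P$ one leaf at a time, using a maximal coupling while their prefixes agree. The probability that both produce a given prefix is at most its probability under $P$. If the two samples differ, then either the run of $Q$ fails or the first disagreement follows a good prefix. By Lemma 4,

$$d_{\rm TV}(Q,P)\le\frac\epsilon6+n\theta+\frac\epsilon{36}<\frac\epsilon2 .$$

This proves the $\ell_1$ bound on the event (11), which has probability at least $1-\delta$.

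**Samples.** By Lemma 2, the algorithm uses at most

$$2nJN_0=O\bigl(nJ^3\lambda^{-2}\log(nJ/\delta)\bigr)$$

samples. In variant (a), equations (5) and (6) give

$$\lambda^{-1}=O\bigl(n^7JD^2m\Gamma^3\kappa/\epsilon^3\bigr),\qquad J=O\bigl(D\log(nm/(\gamma\mu\epsilon))\bigr).$$

Substituting $D=m^2$ and the values of $\Gamma$ and $\kappa$ gives bound (a).

In variant (b), Lemma 1(iii) gives $\eta_{\min}\ge\omega^{-s-1}$. Therefore

$$J=O\bigl(sD\log(nm/(\gamma\epsilon))\bigr),\qquad \lambda^{-1}=(nm/(\gamma\epsilon))^{O(s)},$$

which gives bound (b).

**Time.** Evaluating $Q$, sampling from it, or making a forced run takes at most $nm$ passes. Each pass solves fewer than $n$ least squares problems of size polynomial in $n,m,J$. Each training sample requires $O(nJ)$ forced runs, and each round requires fewer than $n$ singular value decompositions of polynomial size. The stated time bounds follow. ∎
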